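# The Attainable Frequency Variances of Nonlinear Power Systems and Loss of Synchronization under Non-uniform Stochastic Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variances of a linearized power system are bounded in terms of the smallest and the largest disturbance-damping ratio of its nodes, and the bound for the phase angle differences does not involve the inertia. We determine what remains of this for the nonlinear lossless swing equations driven by Brownian motion.

First, we continue the coupling monotonically outside a secure range, so that stationary fluctuations about the synchronous state are defined. We prescribe the disturbance-damping and damping-inertia ratios of $n$ nodes, leave the lines, injections and inertias free, and allow auxiliary nodes of vanishing total damping-inertia ratio. The normalized frequency variances that can be approached are exactly the solutions of two explicit inequalities, which express the first and second laws of thermodynamics. For suitable ratios, the linear bounds fail by an arbitrary factor while the phase angle differences remain arbitrarily small.

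Second, for any five disturbance-damping ratios that are not all equal, we construct a five-node network with fixed lines, injections and damping. When the disturbances are scaled by $\varepsilon$ and the inertias by suitable powers of $1/\varepsilon$, its linearized angle variances are $O(\varepsilon^2)$. Yet it slips a pole in polynomial time with probability tending to one. Strengthening the disturbances until the ratio is uniform keeps the same network synchronized for an exponentially long time.

## 1 Introduction

A power system subject to fluctuating generation and demand must keep its frequencies and phase angle differences close to a synchronous state. The variances of the linearized swing equations are a convenient measure of this ability, because they follow from one Lyapunov equation. Wang et al. [1] computed them explicitly when the disturbance-damping ratio is the same at all nodes. For non-uniform ratios they proved that the variance matrices lie between those for the smallest and the largest ratio. This suggests three design rules: weaker disturbances are safer, inertia matters little for the phase angles, and a larger network need not fluctuate more. Further formulas are given in [2], and the variances serve as a measure of the risk of desynchronization in [3,4].

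Whether these rules apply to the nonlinear system is a separate question. Large deviation theory describes escape from a synchronous state when the system is fixed and the noise tends to zero [5,6]. It is not uniform in the inertia and the damping. Adverse effects of inertia have been observed in a model of cascading failures [7], where the mechanism is the tripping of lines.

In statistical physics, half the disturbance-damping ratio is the temperature of a heat bath. In a harmonic network the kinetic temperatures lie between the extreme bath temperatures [8,10], and absorption refrigerators are impossible [9]. Bonetto et al. [10] expect, but do not prove, a similar maximum principle for anharmonic crystals with self-consistent baths. On the other hand, three nonlinearly coupled modes can act as a maser or a refrigerator [13,14]. Mechanical heat engines driven by noise exist [15], and a nonequilibrium medium can exert negative friction [16,17]. We take these mechanisms from physics and determine how far they can go within the swing equations.

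The contributions are as follows.

(i) For prescribed disturbance-damping and damping-inertia ratios, we determine the exact set of attainable frequency variances (Theorem 4.6). The network is free, auxiliary nodes of vanishing total damping-inertia ratio are allowed, and the coupling is continued monotonically outside a secure range. The two necessary inequalities are essentially known [10,11]. The new result is that there is no further constraint.

(ii) We deduce the sharp nonlinear replacement of the frequency bounds of [1] in this setting (Corollary 3.2). Its width can grow linearly with the number of nodes.

(iii) For the unmodified swing equations, we show that any departure from a uniform ratio can reduce the duration of synchronization from exponential to polynomial. This happens in a five-node network whose inertias grow as the noise decreases (Theorem 5.3).

The networks are constructed for the purpose, and their parameters are extreme. We make no claim about a particular real grid, and we do not settle the lattice question of [10]. The proofs use resonant averaging, as in [18], and perturbed test functions, as in [19,20].

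Section 2 introduces the models. Section 3 proves the bounds and Section 4 their converse. Section 5 studies the role of the inertia, Section 6 gives two examples, and Section 7 concludes.

## 2 Models and problem formulation

### 2.1 The nonlinear model

A network consists of a connected graph with line capacities $l_{ij}=l_{ji}>0$, injections $P_i$, and positive inertias $m_i$, damping coefficients $d_i$ and disturbance strengths $b_i$. Its dynamics are

$$
d\delta_i=\omega_i\,dt,\qquad m_i\,d\omega_i=\Big(P_i-d_i\omega_i-\sum_j l_{ij}f(\delta_i-\delta_j)\Big)dt+b_i\,d\mu_i, \tag{1}
$$

where $f=\sin$ and the $\mu_i$ are independent Brownian motions. Angles are taken modulo a common shift. We assume that there is a synchronous state $(\delta^*,0)$ with $|\delta^*_{ij}|<\pi/2$ on all lines, where $\delta_{ij}=\delta_i-\delta_j$. Put

$$
\gamma_i=\frac{d_i}{m_i},\qquad \eta_i=\frac{b_i^2}{d_i},\qquad \theta_i=2m_i\operatorname{Var}(\omega_i),\qquad \underline\eta=\min_i\eta_i,\qquad\overline\eta=\max_i\eta_i .
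$$

We write $M$ and $D$ for the diagonal matrices of inertia and damping, and $\mathbf 1$ for the vector of ones. The letters $c,C$ denote positive constants.

### 2.2 The linearized model

The linearization involves the Laplacian $L_c$ with weights $w_{ij}=l_{ij}\cos\delta_{ij}^*$. By [1, Theorem 5.2], its invariant distribution satisfies

$$
\underline\eta\le\theta_i\le\overline\eta,\qquad \operatorname{Var}(\delta_{ij})\le\frac{\overline\eta}{2w_{ij}}\quad\text{on every line}. \tag{2}
$$

### 2.3 The extended model

An invariant distribution of (1) on the torus also counts desynchronized states. To describe fluctuations about $\delta^*$ only, fix $\bar\delta\in(0,\pi/2)$ and any smooth odd function $f$ such that $f=\sin$ on $[-\bar\delta,\bar\delta]$, $f'>0$ everywhere, and $f'$ is constant outside a compact set. For a network with all $|\delta^*_{ij}|<\bar\delta$, we call (1) with this $f$ the *extended model*. It coincides with the swing equations until some $|\delta_{ij}|$ reaches $\bar\delta$.

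The network *stiffened by* $\varepsilon\in(0,1]$ is obtained by multiplying all capacities and injections by $\varepsilon^{-2}$. Let $\Pi$ be the projection along $\mathbf 1$ onto $\{x:\mathbf 1^\top Mx=0\}$, and put $x=\varepsilon^{-1}\Pi(\delta-\delta^*)$.

**Lemma 2.1.** *The extended model of the stiffened network has an invariant distribution. For every such distribution, the stationary process satisfies*

$$
\mathbb E\,e^{c(|x|^2+|\omega|^2)}\le C,\qquad \mathbb P\Big(\sup_{t\le t_0}|x(t)|\ge r\Big)\le C(1+t_0)e^{-cr^2},
$$

*with constants independent of $\varepsilon$.*

*Proof.* Let

$$
V_\varepsilon(x)=\varepsilon^{-2}\sum_{\text{lines}}l_{ij}\int_0^{\varepsilon x_{ij}}\big(f(\delta^*_{ij}+t)-f(\delta^*_{ij})\big)\,dt .
$$

The equations are

$$
dx=\varepsilon^{-1}\Pi\omega\,dt,\qquad M\,d\omega=-(\varepsilon^{-1}\nabla V_\varepsilon+D\omega)\,dt+\operatorname{diag}(b_i)\,d\mu .
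$$

Both $V_\varepsilon$ and $x\cdot\nabla V_\varepsilon$ are comparable to $|x|^2$, uniformly in $\varepsilon$. Put $H=\frac12\omega^\top M\omega+V_\varepsilon$ and $G=H+a\varepsilon x^\top M\omega$, and let $\mathcal L$ be the generator. Then

$$
\mathcal LH=\tfrac12\sum_i\gamma_i(\eta_i-2m_i\omega_i^2),\qquad
\mathcal LG=\mathcal LH+a\big((\Pi\omega)^\top M\omega-x\cdot\nabla V_\varepsilon-\varepsilon x^\top D\omega\big). \tag{3}
$$

For small $a>0$, $G$ is comparable to $|x|^2+|\omega|^2$ and $\mathcal LG\le C-cG$. Since $|\nabla_\omega G|^2\le CG$, we have $\mathcal Le^{cG}\le C-e^{cG}$ for small $c$. This gives existence and the moment bound. The maximal inequality for the supermartingale $e^{cG}-Ct$ gives the last bound. $\square$

### 2.4 Problem formulation

**Problem 2.2.** Which frequency variances can the nonlinear system have for given $\gamma_i$ and $\eta_i$? Do small linearized variances guarantee a long period of synchronization, whatever the inertia?

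## 3 Bounds of the variances for the nonlinear system

The following theorem combines the energy and entropy balances [10] with the Cramér–Rao inequality. For a single particle the entropy inequality is [11, Eq. (27)]. We include a complete proof.

**Theorem 3.1.** *Every invariant distribution of an extended model satisfies*

$$
\sum_i\gamma_i\theta_i=\sum_i\gamma_i\eta_i,\qquad \sum_i\gamma_i\frac{\eta_i}{\theta_i}\le\bar\gamma:=\sum_i\gamma_i .
$$

*Proof.* From $\mathbb E\mathcal Lx=0$ the means $\mathbb E\omega_i$ are equal, and from $\mathbb E\mathcal L(\mathbf 1^\top M\omega)=0$ they vanish. The equality is then $\mathbb E\mathcal LH=0$ in (3).

By Hörmander's theorem the distribution has a smooth density $p$. It solves $\sum_i\sigma_i\partial_i^2p=\operatorname{div}(pX)$, where $\partial_i=\partial/\partial\omega_i$ and $\sigma_i=\gamma_i\eta_i/(2m_i)$. The drift $X$ has linear growth and divergence $-\bar\gamma$.

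Let $\Xi$ be smooth and zero near $0$, with $\Xi''$ compactly supported and $0\le\Xi''(s)\le1/s$. Then

$$
\Xi''(p)\sum_i\sigma_i(\partial_ip)^2=\sum_i\sigma_i\partial_i^2\Xi(p)-\operatorname{div}(\Xi(p)X)+\bar\gamma\big(p\Xi'(p)-\Xi(p)\big).
$$

Here $\Xi(p)\le Cp$ and $p\Xi'(p)-\Xi(p)=\int_0^ps\Xi''(s)\,ds\le p$. Integrate against a cutoff at radius $r$ and let $r\to\infty$. The first two terms on the right disappear. Letting $\Xi''(s)$ increase to $1/s$ gives

$$
\sum_i\sigma_i\int_{p>0}\frac{(\partial_ip)^2}{p}\le\bar\gamma .
$$

Finally, $1=(\int\omega_i\partial_ip)^2\le\mathbb E\omega_i^2\int_{p>0}(\partial_ip)^2/p$. $\square$

For $n\ge2$ and positive $\gamma_1,\dots,\gamma_n,\eta_1,\dots,\eta_n$, define the convex set

$$
\mathcal K=\Big\{\theta\in(0,\infty)^n:\ \sum_i\gamma_i\theta_i\le\sum_i\gamma_i\eta_i,\quad \sum_i\gamma_i\frac{\eta_i}{\theta_i}\le\bar\gamma\Big\}
$$

and the numbers

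$$
\eta_{\rm av}=\frac1{\bar\gamma}\sum_j\gamma_j\eta_j,\qquad \sigma_{\rm av}=\frac1{\bar\gamma}\sum_j\gamma_j\sqrt{\eta_j},\qquad \mathcal P=\sum_j\gamma_j\big(\sqrt{\eta_j}-\sigma_{\rm av}\big)^2 .
$$

**Corollary 3.2.** *Every invariant distribution of an extended model satisfies, at each node,*

$$
\theta_i+\frac{\eta_{\rm av}\,\eta_i}{\theta_i}\le2\sigma_{\rm av}\sqrt{\eta_i}+\frac{\mathcal P}{\gamma_i}. \tag{4}
$$

*The positive solutions of (4) are exactly the $i$-th coordinates of the points of $\mathcal K$. For a uniform ratio $\eta$, we have $\mathcal K=\{\eta\mathbf 1\}$.*

*Proof.* Put $B=\sum_{j\ne i}\gamma_j\sqrt{\eta_j}$. For $\theta\in\mathcal K$, the Cauchy–Schwarz inequality gives

$$
(\bar\gamma\eta_{\rm av}-\gamma_i\theta_i)(\bar\gamma-\gamma_i\eta_i/\theta_i)\ge B^2,
$$

which rearranges to (4). Conversely, suppose this inequality holds. The first factor is positive if $\theta_i\le\eta_i$, and the second if $\theta_i\ge\eta_i$, so both are positive. The choice $\theta_j=\sqrt{\eta_j}(\bar\gamma\eta_{\rm av}-\gamma_i\theta_i)/B$ for $j\ne i$ gives a point of $\mathcal K$. For a uniform ratio, (4) reads $(\theta_i-\eta)^2\le0$. $\square$

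## 4 The attainable variances for networks with non-uniform disturbance-damping ratio

**Definition 4.1.** Fix $\gamma_i,\eta_i>0$ for $i=1,\dots,n$. A vector $\theta^\circ\in(0,\infty)^n$ is *attainable* if for every $\rho>0$ there is a network with the following properties.

- Nodes $1,\dots,n$ have the prescribed $\gamma_i$ and $\eta_i$.
- The remaining, auxiliary, nodes have $\eta_j\in[\underline\eta,\overline\eta]$ and $\sum_j\gamma_j<\rho$.
- Every invariant distribution of the extended model has $|\theta_i-\theta_i^\circ|<\rho$ for $i\le n$.

The auxiliary nodes inject almost no energy, and (2) confines the linearized variances to $[\underline\eta,\overline\eta]^n$. We shall prove that the attainable set is $\mathcal K$. The construction uses a ladder of modes whose consecutive frequencies differ by the frequency of one weakly damped *pump* mode. The disturbances excite the pump. The pump in turn equalizes the ratio of energy to frequency along the ladder.

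### 4.1 The resonant system

Suppose that $M^{-1/2}L_cM^{-1/2}$ has the simple eigenvalues

$$
0,\quad\nu_{\rm p}^2=1,\quad\nu_1^2,\dots,\nu_N^2,\qquad \nu_k=\nu_1+k-1,\quad \nu_1\in\{\tfrac32,\tfrac52,\dots\},\quad N\ge2. \tag{5}
$$

Denote the orthonormal eigenvectors by $u_0,u_{\rm p},u_1,\dots,u_N$. Let $\phi_k=M^{-1/2}u_k$, and let $\phi_k(ij)$ be the difference of its entries $i$ and $j$. For $k\in\{{\rm p},1,\dots,N\}$ put

$$
\Gamma_k=\sum_j\gamma_ju_{jk}^2,\qquad S_k=\frac1{\nu_k}\sum_j\gamma_j\eta_ju_{jk}^2 .
$$

Put $h_0=h_N=0$ and, for $1\le k<N$,

$$
h_k=-\frac1{4\sqrt{\nu_k\nu_{k+1}}}\sum_{\text{lines}}w_{ij}\tan\delta^*_{ij}\ \phi_{\rm p}(ij)\,\phi_k(ij)\,\phi_{k+1}(ij). \tag{6}
$$

The *resonant system* for $(a,z)\in\mathbb C^N\times\mathbb C$ is

$$
\begin{aligned}
da_k&=\big(-\mathrm i(h_{k-1}za_{k-1}+h_k\bar za_{k+1})-\tfrac12\Gamma_ka_k\big)dt+\sqrt{S_k}\,d\beta_k,\\
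dz&=\Big(-\mathrm i\sum_kh_k\bar a_ka_{k+1}-\tfrac12\Gamma_{\rm p}z\Big)dt+\sqrt{S_{\rm p}}\,d\beta_{\rm p},
\end{aligned}\tag{7}
$$

with independent complex Brownian motions normalized by $\mathbb E|\beta(t)|^2=t$. The nonlinear terms conserve both

$$
A=1+|a|^2\qquad\text{and}\qquad Y=1+|z|^2+\sum_k\nu_k|a_k|^2 .
$$

In particular, solutions do not explode.

We use Echeverría's theorem [21, Theorem 4.9.17] in the following form. For a non-explosive equation with smooth coefficients and generator $\mathcal L$, a probability measure that annihilates $\mathcal L\varphi$ for all $\varphi\in C_c^\infty$ is invariant.

**Lemma 4.2.** *Assume (5). Take invariant distributions of the extended model stiffened by $\varepsilon$, along any sequence $\varepsilon\to0$. Along a subsequence,*

$$
\theta_j\longrightarrow\sum_{k=1}^Nu_{jk}^2\nu_k\,\mathbb E|a_k|^2+u_{j\rm p}^2\,\mathbb E|z|^2+u_{j0}^2\,\vartheta ,
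$$

*where $\mathbb E$ refers to an invariant distribution of (7), $\vartheta\ge0$, and $\mathbb E|z|^2+\vartheta\le\sum_j\gamma_j\eta_j/\min_j\gamma_j$.*

*Proof.* Introduce $q_k=u_k^\top M^{1/2}x$ and $p_k=u_k^\top M^{1/2}\omega$. For $k\neq0$ let $a_k=(\nu_kq_k+\mathrm ip_k)/\sqrt{\nu_k}$, and write $z=a_{\rm p}$. Expand

$$
V_\varepsilon=\tfrac12x^\top L_cx+\varepsilon V_3+O(\varepsilon^2|x|^4),\qquad V_3=-\tfrac16\sum_{\text{lines}}w_{ij}\tan\delta^*_{ij}\,x_{ij}^3 .
$$

The generator is $\varepsilon^{-1}\mathcal A+\mathcal B+O(\varepsilon|x|^3)\cdot\nabla_p$. Here $\mathcal A$ generates the $4\pi$-periodic rotation $a_k\mapsto e^{-\mathrm i\nu_kt}a_k$. The operator $\mathcal B$ contains the damping, the noise and the drift $\dot a_k=-2\mathrm i\,\partial V_3/\partial\bar a_k$.

By Lemma 2.1, a subsequence converges with all moments. Multiplying the stationarity identity by $\varepsilon$ shows that the limit is rotation invariant. The same identity shows that the limit annihilates $\mathcal B\varphi$ for rotation invariant test functions $\varphi(a,z)$. It therefore annihilates $\overline{\mathcal B}\varphi$ for every $\varphi\in C_c^\infty(\mathbb C^{N+1})$, where $\overline{\mathcal B}$ is the average of $\mathcal B$ over the rotation.

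The frequencies are distinct, so averaging removes all damping and noise terms that couple different modes. By (5), the only resonances among three nonzero frequencies are $\nu_{k+1}=\nu_k+\nu_{\rm p}$. Hence the average of $V_3$ is $\sum_kh_k\operatorname{Re}(za_k\bar a_{k+1})$, and $\overline{\mathcal B}$ is the generator of (7). Echeverría's theorem gives invariance.

Rotation invariance also gives $\mathbb Ep_kp_l=0$ for $k\ne l$, and $2\mathbb Ep_k^2=\nu_k\mathbb E|a_k|^2$ for $k\ne0$. Put $\vartheta=2\mathbb Ep_0^2$. The formula follows from $\sqrt{m_j}\,\omega_j=\sum_ku_{jk}p_k$, and the last bound follows from Theorem 3.1. $\square$

### 4.2 Excitation of the pump

Assume $h_1,\dots,h_{N-1}\neq0$. The symmetric tridiagonal matrix $J$ with zero diagonal and off-diagonal entries $h_k$ has simple eigenvalues. Let $v_\ell$ be its orthonormal eigenvectors, and put

$$
y_\ell=\frac{\sum_{k=1}^NS_kv_{k\ell}^2}{\sum_{k=1}^N\Gamma_kv_{k\ell}^2},\qquad I_k=\sum_\ell y_\ell v_{k\ell}^2,\qquad W=\sum_{k=1}^N\nu_k(S_k-\Gamma_kI_k). \tag{8}
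$$

**Lemma 4.3.** *Consider a sequence of systems (7) with fixed $\nu_k$. Suppose that $h_k\to1$ for $1\le k<N$, that $\Gamma_k$ and $S_k$ have positive limits for $1\le k\le N$, and that $0<\Gamma_{\rm p},S_{\rm p}\to0$. Suppose that $W>0$ for the limiting parameters. Then, for any invariant distributions, $|z|\to\infty$ in probability and $\mathbb E|a_k|^2$ tends to the limiting value of $I_k$.*

*Proof.* *Step 1: a corrector.* Let $\Gamma=\operatorname{diag}(\Gamma_k)$, and let $X=\operatorname{diag}(X_k)$ be real. Put

$$
Z_0=\sum_\ell\frac{v_\ell^\top Xv_\ell}{v_\ell^\top\Gamma v_\ell}\,v_\ell v_\ell^\top .
$$

The matrix $\frac12(\Gamma Z_0+Z_0\Gamma)-X$ has zero diagonal in the basis $(v_\ell)$. It therefore equals $\mathrm i(JZ_1-Z_1J)$ for a Hermitian matrix $Z_1$. Let $\psi_k=(\bar z/|z|)^ka_k$. Take a smooth $\chi$ that vanishes on $[0,1]$ and equals one on $[2,\infty)$, and define

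$$
\Psi=\chi(|z|)\,\psi^*(Z_0+Z_1/|z|)\psi .
$$

For frozen $z$, the drift of $\psi$ is $-\mathrm i|z|J\psi-\frac12\Gamma\psi$. The matrix $Z_0$ commutes with $J$, and $\sum_kS_k(Z_0)_{kk}=\sum_kX_kI_k$. The $z$-part of the generator contributes $O(A^2/(1+|z|))$, because $\psi$ depends on $z$ only through its argument. Thus, uniformly along the sequence and in the limit,

$$
|\Psi|\le CA,\qquad \mathcal L\Psi=\sum_kX_k(I_k-|a_k|^2)+O\Big(\frac{A^2}{1+|z|}\Big). \tag{9}
$$

*Step 2: the limiting system has no invariant distribution.* In this step $\Gamma_{\rm p}=S_{\rm p}=0$. Take $X_k=\nu_k\Gamma_k$. Since $Y\le CA(1+|z|)^2$, (9) gives $\mathcal L(Y-\Psi)=W+O(A^3Y^{-1/2})$. As $A\le Y$,

$$
\mathcal L(Y^{-1}+Y^{-2}\Psi)=-WY^{-2}+O(A^3Y^{-5/2}).
$$

Moreover,

$$
\mathcal LA^r\le-r\min_k\Gamma_k\,A^r+C_rA^{r-1},\qquad |\mathcal LY^{-9/4}|\le CY^{-9/4}. \tag{10}
$$

The cross term in $\mathcal L(A^rY^{-9/4})$ is at most $C_rA^{r-1}Y^{-9/4}$. So for a large fixed $r\ge3$ we have $\mathcal L(A^rY^{-9/4})\le(C-A^r)Y^{-9/4}$. Consequently

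$$
F=Y^{-1}+Y^{-2}\Psi+A^rY^{-9/4}
$$

satisfies $\mathcal LF\le0$ when $Y$ is large. It also satisfies $F\ge1/(2Y)$ when $Y$ is large. This is clear if $|\Psi|\le Y/2$. Otherwise $A\ge cY$, and the third term dominates the second.

Fix a large $Y_1$. By the supermartingale inequality, a solution starting in $\{Y>Y_1\}$ reaches $\{Y\le Y_1\}$ with probability at most $2Y_1F(a(0),z(0))$. This is less than $1/2$ on the open set where $|a|<2$ and $|z|$ is large enough.

That set is reached with positive probability from every state. Indeed, the noise is additive and acts on every $a_k$, so $a$ can be steered along any smooth path. Holding $a=(1,1,0,\dots,0)$ moves $z$ with the constant velocity $-\mathrm i$.

Thus, from every state, the solution leaves $\{Y\le Y_1\}$ forever with positive probability. By Poincaré recurrence, an invariant distribution gives this set measure zero. Since $Y_1$ is arbitrarily large, there is no invariant distribution.

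*Step 3: conclusion.* By (10), all moments of $A$ are bounded along the sequence. Suppose that $|z|$ does not tend to infinity in probability. Then a subsequence converges vaguely to a nonzero finite measure that annihilates the limiting generator on $C_c^\infty$. After normalization it is invariant, contrary to Step 2.

Hence $\mathbb E[A^2/(1+|z|)]\to0$. Each system in the sequence has finite moments, since $\mathcal LY^r\le C-cY^r$ when $\Gamma_{\rm p}>0$. So $\mathbb E\mathcal L\Psi=0$, and (9) with $X$ a coordinate projection completes the proof. $\square$

### 4.3 Construction of the network

**Lemma 4.4.** *Let $\theta^\circ\in\mathcal K$ satisfy $\sum_i\gamma_i\theta^\circ_i<\sum_i\gamma_i\eta_i$, and let $\rho>0$. There are frequencies as in (5) and probability vectors $(\pi_{ik})_{k}$, $i\le n$, whose supports partition $\{1,\dots,N\}$, with the following property. For*

$$
h_1=\dots=h_{N-1}=1,\qquad\Gamma_k=\sum_i\gamma_i\pi_{ik},\qquad S_k=\frac1{\nu_k}\sum_i\gamma_i\eta_i\pi_{ik},
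$$

*we have $W>0$ and $|\sum_k\pi_{ik}\nu_kI_k-\theta_i^\circ|<\rho$ for all $i$.*

*Proof.* Define $t\in[0,1)$ by $1-t^2=\bar\gamma^{-1}\sum_i\gamma_i\eta_i/\theta_i^\circ$. Choose $0<\theta_-<\theta_+$ so that all the numbers $(1\pm t)\theta_i^\circ$ lie in $(\theta_-,\theta_+)$. For large $\Lambda$, let the $\nu_k$ be the points of $\mathbb Z+\frac12$ in $[\Lambda\theta_-,\Lambda\theta_+]$.

Support $\pi_{ik}$ on the indices $k\equiv i\pmod n$. Choose the weights so that, as $\Lambda\to\infty$, $\max_k\pi_{ik}\to0$ and the law of $\nu_k/\Lambda$ under $\pi_{ik}$ tends to the law with mass $\frac12$ at each of $(1\pm t)\theta^\circ_i$. Then

$$
\sum_k\Gamma_k=\bar\gamma,\qquad \sum_k\Lambda S_k\to\sum_i\frac{\gamma_i\eta_i}{(1-t^2)\theta_i^\circ}=\bar\gamma,\qquad\sum_k\frac{\pi_{ik}\nu_k}\Lambda\to\theta_i^\circ .
$$

The eigenvectors of $J$ satisfy $(N+1)v_{k\ell}^2=1-\cos\frac{2\pi k\ell}{N+1}$. For a nonnegative vector $c$, put $\hat c_\ell=(N+1)\sum_kc_kv_{k\ell}^2$. Then $\hat c_\ell\le2\sum_kc_k$, and Parseval's identity gives

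$$
\frac1{N+1}\sum_\ell\Big(\hat c_\ell-\sum_kc_k\Big)^2\le\sum_kc_k^2 .
$$

The right side tends to zero for each of the vectors $(\Gamma_k)$, $(\Lambda S_k)$ and $(\pi_{ik}\nu_k/\Lambda)$. Hence $\Lambda y_\ell\to1$ outside a set of $o(N)$ indices. Also $\Lambda y_\ell\le\overline\eta/\theta_-$ for every $\ell$, because $y_\ell$ is a weighted average of the ratios $S_k/\Gamma_k$. With $c_k=\pi_{ik}\nu_k/\Lambda$, we obtain

$$
\sum_k\pi_{ik}\nu_kI_k=\frac1{N+1}\sum_\ell\hat c_\ell\,\Lambda y_\ell\longrightarrow\theta_i^\circ .
$$

Finally, $W=\sum_i\gamma_i(\eta_i-\sum_k\pi_{ik}\nu_kI_k)$ has a positive limit. $\square$

**Lemma 4.5.** *Let $\nu_k$ and $\pi_{ik}$ be as above, and let $0<\alpha<\bar\delta$. There is an orthogonal $N\times N$ matrix $R$, with $R_{ik}^2$ as close as desired to $\pi_{ik}$ for $i\le n$, such that the following holds. For all small $s>0$ there are inertias, capacities and injections on the nodes $\{1,\dots,N,{\rm p},0\}$ for which (5) holds and $|\delta_{ij}^*|\le\alpha$. As $s\to0$,*

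$$
u_{jk}\to R_{jk},\qquad u_{j\rm p},\,u_{j0}=O(s)\quad(1\le j,k\le N),\qquad h_k\to1\quad(1\le k<N).
$$

*Proof.* *Step 1: choice of $R$.* Let $\lambda=(\lambda_k)$ be near $(\nu_k^2)$. For each $i$, take the orthonormal polynomials of the measure with masses $\pi_{ik}$ at the points $\lambda_k$. They give a Jacobi matrix with these eigenvalues, whose eigenvectors have squared first components $\pi_{ik}$. It depends smoothly on $\lambda$, and its off-diagonal entries may be taken nonpositive.

Let $K_0(\lambda)$ be the direct sum of these matrices, with the first coordinates labelled $1,\dots,n$. By the implicit function theorem, for small $t>0$ we can adjust $\lambda$ so that $K_0(\lambda)-t\mathbf 1\mathbf 1^\top$ has the eigenvalues $\nu_k^2$. Its eigenvector matrix $R$ can be taken in $SO(N)$. It has the required squared entries, and $R\operatorname{diag}(\nu_k^2)R^\top$ has strictly negative off-diagonal entries. Both properties are open in $R$.

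We also need the $N-1$ vectors $(R_{jk}R_{j,k+1})_j$ to be linearly independent. Their Gram determinant is analytic on the connected manifold $SO(N)$. It is not identically zero: for $R=\exp\big(t\sum_k(e_ke_{k+1}^\top-e_{k+1}e_k^\top)\big)$, the vectors are $t(e_k-e_{k+1})+O(t^2)$. So a small perturbation of $R$ gives independence.

We can therefore solve

$$
-\tan\alpha\sum_jc_jR_{jk}R_{j,k+1}=4\sqrt{\nu_k\nu_{k+1}},\qquad 1\le k<N. \tag{11}
$$

Adding a constant to all $c_j$ preserves (11), so we take $c_j>0$.

*Step 2: inertias and weights.* Put $K(\lambda)=R\operatorname{diag}(\lambda_k)R^\top$. By the Perron–Frobenius theorem, the first column of $R$ has nonzero entries of one sign. For $1\le j,l\le N$ with $j\neq l$, and $\lambda_{\rm p}$ near $1$, set

$$
m_j=R_{j1}^2,\qquad m_{\rm p}=1,\qquad m_0=s^{-2},
$$

$$
w_{jl}=-\sqrt{m_jm_l}\,K(\lambda)_{jl},\qquad w_{j0}=\lambda_1m_j,\qquad w_{j\rm p}=sc_jm_j,\qquad w_{{\rm p}0}=\lambda_{\rm p}.
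$$

All weights are positive. The matrix $M^{-1/2}L_cM^{-1/2}$ is a polynomial in $s$. At $s=0$ it equals $K(\lambda)\oplus\lambda_{\rm p}\oplus0$, because $(\sqrt{m_j})_j$ is the eigenvector of $K(\lambda)$ for $\lambda_1$. The implicit function theorem gives $\lambda(s)$ and $\lambda_{\rm p}(s)$ for which (5) holds exactly. The eigenvectors differ by $O(s)$ from those at $s=0$.

*Step 3: the synchronous state.* Let $\delta^*$ equal $\alpha$ at node p and zero elsewhere. Put $l_{ij}=w_{ij}/\cos\delta^*_{ij}$ and $P_i=\sum_jl_{ij}\sin\delta^*_{ij}$. Only the lines at node p contribute to (6). For $1\le j,k\le N$,

$$
\phi_{\rm p}({\rm p}j)=1+O(s),\qquad\phi_k({\rm p}j)=-R_{jk}/\sqrt{m_j}+O(s),\qquad\phi_k({\rm p}0)=O(s).
$$

By (11), $h_k=s+O(s^2)$. Finally, multiply all inertias, capacities and injections by $s^2$. This preserves the eigenvalues and the eigenvectors $u_k$, and divides $h_k$ by $s$. $\square$

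**Theorem 4.6.** *For all $n\geq2$ and all positive $\gamma_i$ and $\eta_i$, the set of attainable vectors is exactly $\mathcal K$. Moreover, given $t_0>0$, the network in Definition 4.1 can be chosen so that its stationary process satisfies*

$$
\mathbb P\big(|\delta_{ij}(t)|<\min(\rho,\bar\delta)\text{ for all lines and all }t\le t_0\big)>1-\rho .
$$

*On this event the process solves the unmodified swing equations on $[0,t_0]$.*

*Proof.* Apply Theorem 3.1 to a network as in Definition 4.1 and drop the auxiliary terms on the left. The two inequalities of $\mathcal K$ hold up to errors $\rho\overline\eta$ and $\rho$. Letting $\rho\to0$ shows that attainable vectors lie in $\mathcal K$.

For the converse, suppose first that the ratio is uniform. Then any sufficiently stiffened network with $\delta^*=0$ works, by Corollary 3.2 and Lemma 2.1.

Otherwise $\sigma_{\rm av}^2<\eta_{\rm av}$, and the point $(\sigma_{\rm av}\sqrt{\eta_i})_i$ lies in $\mathcal K$ and satisfies the first inequality strictly. By convexity such points are dense in $\mathcal K$. The attainable set is closed in $(0,\infty)^n$, so it suffices to treat such a point $\theta^\circ$.

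Apply Lemma 4.4 with tolerance $\rho/2$, and Lemma 4.5 with $\alpha=\frac12\min(\rho,\bar\delta)$. The quantities (8) are continuous in the parameters. So we may choose $R$ such that the conclusions of Lemma 4.4, and the positivity of $\Gamma_k$ and $S_k$, hold with $R_{ik}^2$ in place of $\pi_{ik}$.

Give nodes $1,\dots,n$ the prescribed ratios, and give all other nodes $\gamma_j=s$ and $\eta_j=\eta_1$. As $s\to0$ we have $\Gamma_{\rm p},S_{\rm p}=O(s)$, and Lemma 4.3 applies. In Lemma 4.2, $\mathbb E|z|^2+\vartheta=O(1/s)$, while $u_{i\rm p}^2$ and $u_{i0}^2$ are $O(s^2)$ for $1\le i\le n$. Therefore

$$
\lim_{s\to0}\ \limsup_{\varepsilon\to0}\ \sup\Big|\theta_i-\sum_kR_{ik}^2\nu_kI_k\Big|=0,
$$

where the supremum is over the invariant distributions of the stiffened network. Choose $s$ small, with $(N+2)s<\rho$, and then $\varepsilon$ small. The bound on the angles follows from Lemma 2.1 with $r=c/\varepsilon$. $\square$

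In particular, (4) cannot be improved within the class of Definition 4.1. A linearization can thus give a wrong variance although all phase angle differences are small.

## 5 The role of the inertia

In this section $f=\sin$, and the disturbances are weak: $b_i^2=\varepsilon^2\eta_id_i$ with fixed numbers $\eta_i$. Let $\mathsf G_\varepsilon$ be the Gaussian invariant distribution of the linearized system with the uniform ratio $\varepsilon^2\overline\eta$.

### 5.1 Uniform ratio

For a uniform ratio, the usual argument with the Gibbs distribution gives an exponentially long period of synchronization.

**Proposition 5.1.** *Fix the capacities and injections, let all $\eta_i$ be equal, and start from $\mathsf G_\varepsilon$. For small $\varepsilon$, the probability that some $|\delta_{ij}|$ reaches $\pi/2$ before time $t_0$ is at most*

$$
o(1)+t_0(\min_im_i)^{-1/2}e^{-c/\varepsilon^2}.
$$

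*The constant $c$ and the term $o(1)$ do not depend on the inertias, the damping or $t_0$.*

*Proof.* Take an extended model, with energy $H=\frac12\omega^\top M\omega+V_1(\delta-\delta^*)$. The distribution with density proportional to $e^{-2H/(\varepsilon^2\overline\eta)}$ is invariant. Under it and under $\mathsf G_\varepsilon$, the frequencies have the same law and are independent of the angles. The two laws of the angles do not involve $M$ or $D$. Their total variation distance tends to zero by Laplace's method.

Take a smooth function $\chi\geq0$ of the angle differences that vanishes near $\delta^*$ and equals one when some $|\delta_{ij}|\ge\bar\delta$. For the stationary process,

$$
\mathbb P\Big(\sup_{t\le t_0}\chi\geq1\Big)\le\mathbb E\chi+t_0\,\mathbb E|\nabla\chi|\ \mathbb E|\omega| .
$$

Both $\mathbb E\chi$ and $\mathbb E|\nabla\chi|$ are at most $e^{-c/\varepsilon^2}$, because the potential is strongly convex. $\square$

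### 5.2 Negative damping

Consider three nodes $1,2,3$ with inertia matrix $M$ and damping matrix $\zeta D$, where $0<\zeta\le1$. They are connected to each other by lines with Laplacian $L_0$. Node $j$ is also connected to each of two machines, $4$ and $5$, by a line of capacity $a_j/2\ge0$, and $a=\sum_ja_j>0$.

Freeze the machines at the angles $\pm x$, with $x\in I=[\frac1{10},\frac32]$. The scaled small fluctuations $\xi=(y,v)$ of the three nodes obey

$$
dy=v\,dt,\qquad M\,dv=-(L(x)y+\zeta Dv)\,dt+\big(\zeta D\operatorname{diag}(\eta_j)\big)^{1/2}d\mu ,
$$

where $L(x)=L_0+\cos x\operatorname{diag}(a_j)$. Let $\mathcal G$ be the generator and $\mathbb E_x$ the invariant expectation. For a polynomial $g$, put

$$
\mathcal S_0g=\int_0^\infty(e^{t\mathcal G}g-\mathbb E_xg)\,dt,\qquad\text{so that}\qquad\mathcal G\mathcal S_0g=\mathbb E_xg-g .
$$

The Lyapunov function $\frac12v^\top Mv+\frac12y^\top Ly+c\zeta y^\top Mv$ shows that the fundamental matrix is $O(e^{-c\zeta t})$. By Duhamel's formula, its $k$-th derivative in $x$ is $O(t^ke^{-c\zeta t})$. The covariance is bounded. Hence, on polynomials of bounded degree with the coefficient norm,

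$$
\|\partial_x^k\mathbb E_x\|\le C\zeta^{-k},\qquad\|\partial_x^k\mathcal S_0\|\le C\zeta^{-1-k},\qquad k\le2. \tag{12}
$$

To leading order, the fluctuations exert the force $F_0=-\frac12y^\top L'(x)y$ on $x$. Define

$$
\phi_0=\mathcal S_0F_0,\qquad\kappa(x)=\mathbb E_x[\partial_x\phi_0].
$$

We shall see that a positive $\kappa$ acts as negative damping on a slow motion of $x$.

**Lemma 5.2.** *If $\eta_1>\eta_2$, one can choose $M,D,L_0,a_j$ and $d_0>0$ such that $\zeta\kappa(x)\ge2d_0$ for all $x\in I$ and all small $\zeta$.*

*Proof.* Suppose that $M^{-1/2}L(x)M^{-1/2}$ has simple eigenvalues $\nu_k^2$ on $I$, with unit eigenvectors $u_k$ and mode energies $e_k=\frac12(p_k^2+\nu_k^2q_k^2)$. Put

$$
\Gamma_k=\sum_j\frac{D_j}{M_j}u_{jk}^2,\qquad T_k=\frac1{2\Gamma_k}\sum_j\frac{D_j}{M_j}\eta_ju_{jk}^2 .
$$

On quadratic forms, the drift part of $\mathcal G$ is $\mathcal A+\zeta\mathcal D$. Here $\mathcal A$ is semisimple with kernel spanned by the $e_k$, and the compression of $\mathcal D$ to this kernel is $-\operatorname{diag}(\Gamma_k)$. By the Schur complement formula, $\zeta(\mathcal A+\zeta\mathcal D)^{-1}$ extends smoothly in $(x,\zeta)$ to $\zeta=0$. So do $\mathbb E_x$ and $\zeta\mathcal S_0$ on quadratic forms. At $\zeta=0$ both vanish on the range of $\mathcal A$, and

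$$
\mathbb E_xe_k=T_k,\qquad\zeta\mathcal S_0e_k=(e_k-T_k)/\Gamma_k .
$$

Modulo the range of $\mathcal A$, we have $F_0=-\sum_k(\nu_k'/\nu_k)e_k$ and $\partial_xe_k=(\nu_k'/\nu_k)e_k$. Therefore, uniformly on $I$,

$$
\lim_{\zeta\to0}\zeta\kappa=\sum_k\frac{\nu_k'}{\nu_k\Gamma_k}\Big(T_k'-T_k\frac{\nu_k'}{\nu_k}\Big). \tag{13}
$$

Now take $M=\operatorname{diag}(1,1,\mathsf m)$ and $D=\operatorname{diag}(1,1,\mathsf g\mathsf m)$. Let $l_{12}=\lambda\le1$, $l_{13}=l_{23}=1$ and $(a_j)=(\lambda,0,100\mathsf m)$. Write $s=\cos x\in[0.07,1]$. As $\mathsf m\to\infty$, the matrix $M^{-1/2}LM^{-1/2}$ converges, with its derivatives, to

$$
\begin{pmatrix}1+\lambda(1+s)&-\lambda\\-\lambda&1+\lambda\end{pmatrix}\oplus(100s).
$$

This matrix has simple eigenvalues. With $r=s/\sqrt{s^2+4}$, the two modes of the first block have $\Gamma_\pm=1$ and

$$
u_{1\pm}^2=\tfrac12(1\pm r),\qquad T_\pm=\tfrac14\big(\eta_1+\eta_2\pm r(\eta_1-\eta_2)\big),\qquad\partial_s\log\nu_\pm=\tfrac\lambda4(1\pm r)+O(\lambda^2).
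$$

The right side of (13) therefore converges uniformly to

$$
\sin^2x\left(\frac{\lambda(\eta_1-\eta_2)s}{2(s^2+4)^2}+O(\lambda^2)-\frac{\eta_3}{8\mathsf gs^2}\right).
$$

Choose $\lambda$ small, then $\mathsf g$ large, and then $\mathsf m$ large. $\square$

### 5.3 Loss of synchronization

**Theorem 5.3.** *Let $\eta_1,\dots,\eta_5>0$ be not all equal, labelled so that $\eta_1>\eta_2$. There are a five-node network with fixed capacities, injections and damping coefficients, a synchronous state with $|\delta^*_{ij}|\le\pi/3$, and constants $\hat m_i>0$, such that for*

$$
b_i^2=\varepsilon^2\eta_id_i,\qquad m_i=\hat m_i\varepsilon^{-2}\ \ (i=1,2,3),\qquad m_i=\hat m_i\varepsilon^{-14}\ \ (i=4,5)
$$

*the following hold as $\varepsilon\to0$.*

*(i) The linearized variance of every phase angle difference is $O(\varepsilon^2)$.*

*(ii) Starting from the synchronous state or from $\mathsf G_\varepsilon$, the angle $\delta_{45}$ reaches $\delta^*_{45}+2\pi$ before time $\varepsilon^{-17}$ with probability tending to one.*

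*(iii) If every $b_i^2$ is raised to $\varepsilon^2\overline\eta d_i$, then, starting from $\mathsf G_\varepsilon$, all lines keep $|\delta_{ij}|<\pi/2$ until time $e^{c/\varepsilon^2}$ with probability tending to one.*

*Proof.* Part (i) follows from (2), and part (iii) from Proposition 5.1. We construct the network and prove (ii).

*Step 1: the equations.* Measure time in units of $\varepsilon^{-1}$. This multiplies the inertias by $\varepsilon^2$ and the damping coefficients by $\varepsilon$, and preserves the ratios $b_i^2/d_i$. In these units, take nodes $1,2,3$ from Lemma 5.2, and put

$$
\zeta=\Lambda\varepsilon,\qquad\Omega=\varepsilon^6,\qquad d_*=d_0\varepsilon^2/\zeta,
$$

where $\Lambda\ge1$ is a constant. Give each machine the inertia $\frac12\Omega^{-2}$ and the damping $\frac12d_*$. In the original units, all damping coefficients are then constant and the inertias are as stated.

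Connect the machines by a line of capacity $l$. Set $P_4=-P_5=\frac{\sqrt3}2l+\frac a4$ and $P_1=P_2=P_3=0$. Then $\delta^*=(0,0,0,\frac\pi6,-\frac\pi6)$. The constants $l$ and $\Lambda$ are chosen below, independently of $\varepsilon$.

Write

$$
\delta_{4}=Y+x,\quad\delta_5=Y-x,\quad\delta_j=Y+\varepsilon y_j,\quad\omega_j=\varepsilon v_j\ \ (j\le3),\quad\dot x=\Omega u,\quad\dot Y=\varepsilon\Omega w .
$$

Up to a constant, the potential is $U(x)+\varepsilon^2V(x,y)$, where

$$
U=lU_0-a(\cos x+x/2),\qquad U_0=-\cos2x-\sqrt3\,x,
$$

$$
V=\varepsilon^{-2}\Big(\cos x\sum_ja_j(1-\cos\varepsilon y_j)+\sum_{j<k\le3}l_{jk}\big(1-\cos\varepsilon(y_j-y_k)\big)\Big).
$$

With $\eta_0=\frac12(\eta_4+\eta_5)$, the equations are $dx=\Omega u\,dt$, $dy=(v-\Omega w\mathbf 1)\,dt$ and

$$
\begin{aligned}
du&=-\Omega(U'+\varepsilon^2\partial_xV)\,dt-\Omega^2d_*u\,dt+\Omega\varepsilon\sqrt{\eta_0d_*}\,d\beta_1,\\
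dw&=\Omega\,\mathbf 1^\top\nabla_yV\,dt-\Omega^2d_*w\,dt+\Omega\sqrt{\eta_0d_*}\,d\beta_2,\\
M\,dv&=-(\nabla_yV+\zeta Dv)\,dt+\big(\zeta D\operatorname{diag}(\eta_j)\big)^{1/2}d\mu .
\end{aligned}
$$

The real Brownian motions $\beta_1,\beta_2$ may be correlated, and are independent of $\mu=(\mu_1,\mu_2,\mu_3)$. The generator is $\mathcal L=\mathcal L_0+\Omega\mathcal L_1+\Omega^2\mathcal L_2$. Here $\mathcal L_0$ acts on $\xi=(y,v)$ with $x$ frozen, $\mathcal L_2$ contains the damping and noise of the machines, and

$$
\mathcal L_1=u\partial_x-(U'+\varepsilon^2\partial_xV)\partial_u-w\,\mathbf 1^\top\nabla_y+(\mathbf 1^\top\nabla_yV)\partial_w .
$$

*Step 2: correctors.* Write $O_*(\varepsilon^k)$ for a quantity bounded by $C\varepsilon^k(1+|\xi|+|w|)^q$ for $x\in I$ and bounded $u$, where $q\ge1$ is a fixed, sufficiently large integer.

Expand $V$ in powers of $\varepsilon$ up to order $16$. Then $-\partial_xV=F+O_*(\varepsilon^{16})$, where $F=F_0+O(\varepsilon^2)$ is an even polynomial in $y$. Likewise $\mathcal L_0=\mathcal G+\varepsilon^2\mathcal N+O_*(\varepsilon^{16})\cdot\nabla_v$, where $\mathcal N$ is a vector field with bounded polynomial coefficients that commutes with $\xi\mapsto-\xi$.

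Put $\mathcal T=\varepsilon^2\mathcal N\mathcal S_0$. By (12), its norm on polynomials of bounded degree is at most $C\varepsilon^2/\zeta\le C\varepsilon$. Define

$$
\mathcal Sg=\mathcal S_0\sum_{j<16}\mathcal T^jg,\qquad\langle g\rangle=\mathbb E_x\sum_{j<16}\mathcal T^jg .
$$

Since $(\mathcal G+\varepsilon^2\mathcal N)\mathcal S_0=\mathbb E_x-1+\mathcal T$, the sum telescopes:

$$
\mathcal L_0\mathcal Sg=\langle g\rangle-g+\|g\|\,O_*(\varepsilon^{15}). \tag{14}
$$

The map $\langle\cdot\rangle$ fixes constants and annihilates odd polynomials. The map $\mathcal S$ preserves parity. Both satisfy the bounds (12), and they differ from $\mathbb E_x$ and $\mathcal S_0$ by these bounds multiplied by $C\varepsilon^2/\zeta$.

Let $\phi=\mathcal SF-\langle\mathcal SF\rangle$. It is even and $\langle\phi\rangle=0$. Also $\phi-\phi_0=O(\varepsilon^2\zeta^{-2})$ and $\partial_x(\phi-\phi_0)=O(\varepsilon^2\zeta^{-3})$. Hence

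$$
\zeta\langle\partial_x\phi\rangle=\zeta\kappa+O(\Lambda^{-2}),\qquad\zeta\big\langle(F-\langle F\rangle)\phi\big\rangle\ge-C\varepsilon, \tag{15}
$$

with constants independent of $\Lambda$ and $l$. The second bound uses

$$
\mathbb E_x[(F_0-\mathbb E_xF_0)\phi_0]=-\mathbb E_x[\phi_0\mathcal G\phi_0]\ge0 .
$$

Fix $\Lambda$ so large that $\zeta\langle\partial_x\phi\rangle\ge d_0$ on $I$ for small $\varepsilon$.

*Step 3: a function with positive drift.* Let $\tilde U$ be the primitive of $U'-\varepsilon^2\langle F\rangle$ with $\tilde U(\pi/6)=0$, and put $E=\frac12u^2+\tilde U$. Then

$$
\mathcal L_1E=\varepsilon^2u(F-\langle F\rangle)+O_*(\varepsilon^{16}),\qquad\mathcal L_2E=d_*\big(\tfrac12\varepsilon^2\eta_0-u^2\big).
$$

Also $\mathcal L_1(u\phi)=g+O_*(\varepsilon^{16})$, where

$$
g=u^2\partial_x\phi-\tilde U'\phi+\varepsilon^2(F-\langle F\rangle)\phi-uw\,\mathbf 1^\top\nabla_y\phi .
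$$

The second and fourth terms have $\langle\cdot\rangle=0$. Define

$$
\Phi=E+\Omega\varepsilon^2u\phi+\Omega^2\varepsilon^2\mathcal Sg .
$$

By (14), the terms of first order in $\Omega$ in $\mathcal L\Phi$ cancel up to $O_*(\varepsilon^{16})$. By (12), $\mathcal Sg=O_*(\varepsilon^{-3})$ and $\mathcal L_1\mathcal Sg=O_*(\varepsilon^{-4})$. So the terms of third and fourth order in $\Omega$ are $O_*(\varepsilon^{16})$ as well. What remains is

$$
\mathcal L\Phi=\frac{\Omega^2\varepsilon^2}{\zeta}\Big[\big(\zeta\langle\partial_x\phi\rangle-d_0\big)u^2+\varepsilon^2\Big(\tfrac12d_0\eta_0+\zeta\big\langle(F-\langle F\rangle)\phi\big\rangle\Big)\Big]+O_*(\varepsilon^{16}).
$$

By (15), $\mathcal L\Phi\ge c\varepsilon^{15}+O_*(\varepsilon^{16})$.

Let $\tau$ be the exit time from the region

$$
\tfrac1{10}<x<\tfrac32,\qquad\tfrac12u^2+lU_0(x)<-\tfrac54l,\qquad1+|\xi|+|w|<\varepsilon^{-1/(2q)}. \tag{16}
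$$

Under either initial distribution, $(x,u)\to(\pi/6,0)$ in probability and $(\xi,w)$ has bounded moments. Since $U_0(\pi/6)<-1.4$, the initial state lies in (16) with probability tending to one. We condition on this event. In (16), $\Phi$ is bounded and $\mathcal L\Phi\ge c\varepsilon^{15}$ for small $\varepsilon$. Dynkin's formula gives

$$
\mathbb E\tau\le C\varepsilon^{-15}. \tag{17}
$$

*Step 4: the exit is caused by the machines.* In (16), both $V$ and $y^\top\nabla_yV$ are comparable to $|y|^2$. For a small constant $c_1$, the function $G=\frac12v^\top Mv+V+c_1\zeta y^\top Mv$ is comparable to $|\xi|^2$. It satisfies

$$
\mathcal L_0G\le\zeta(C-cG),\qquad|\mathcal L_1G|\le C(G+w^2),\qquad\mathcal L_2G=0 .
$$

The variable $\tilde w=w+\Omega\mathbf 1^\top(Mv+\zeta Dy)$ has drift $-\Omega^2(d_*+\zeta\operatorname{tr}D)w$ and quadratic variation of rate $O(\Omega^2\varepsilon)$. For every fixed integer $r\geq1$, Itô's formula and Young's inequality give

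$$
\mathcal LG^r\le\varepsilon(C-cG^r)+C\Omega(G^r+\tilde w^{2r}),\qquad\mathcal L\tilde w^{2r}\le\Omega^2\varepsilon(C-c\tilde w^{2r}+C\Omega G^r).
$$

Thus $Z=\Omega^2G^r+\tilde w^{2r}$ satisfies $\mathcal LZ\le C\varepsilon^{13}$, and (17) gives $\mathbb EZ(\tau)\le C\varepsilon^{-2}$. If the third condition in (16) fails at time $\tau$, then $Z(\tau)\ge c\varepsilon^{12-r/q}$. Taking $r=15q$ shows that this has probability $O(\varepsilon)$.

*Step 5: the pole slip.* Since $U_0(\frac1{10})>-\frac54$, the only other exits have either $x=\frac32$ and $u\ge0$, or $x\in I$ and $\frac12u^2+lU_0(x)=-\frac54l$. In the time variable $\Omega\sqrt l\,t$, these states form a compact set of initial conditions for $x''=-U_0'(x)$, independent of $l$.

All the corresponding solutions tend to $+\infty$. In the first case, $U_0'(\frac32)<0$ and $U_0(x)<U_0(\frac32)$ for $x>\frac32$. In the second case, the energy exceeds $\max_{x\ge\pi/6}U_0=U_0(\pi/3)\approx-1.314$, and $U_0'<0$ on $[\frac1{10},\frac\pi6)$. By compactness, all these solutions exceed $4$ within a common finite time.

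The true equation for $x$ differs from $x''=-U_0'(x)$ by a force of size at most $3a/(2l)$, whatever $y$ is, and by damping and noise that vanish with $\varepsilon$. Fix $l$ large. By Gronwall's inequality, with probability tending to one, $x$ exceeds $7\pi/6$ within time $O(\varepsilon^{-6})$ after $\tau$. Then $\delta_{45}=2x>\delta_{45}^*+2\pi$. By (17) and Markov's inequality, this happens before time $\varepsilon^{-16}$ with probability tending to one. In the original units this time is $\varepsilon^{-17}$. $\square$

The exponents have not been optimized. The mechanism is visible in (13). The swing of the machines changes both the frequency $\nu_k$ of a mode and the temperature $T_k$ to which that mode is exposed. If $T_k$ rises fast enough with $\nu_k$, the mode performs work on the swing. Large inertia slows the relaxation of the mode and so strengthens this effect. For a uniform ratio $T_k'=0$, and (13) describes ordinary damping.

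## 6 Case study

**Example 6.1.** Take an even number $n$ of nodes with equal $\gamma_i$. Let half of them have $\eta_i=1$ and half $\eta_i=4$. The linearized model gives $1\le\theta_i\le4$ for every $n$. At a node with $\eta_i=1$, inequality (4) reads

$$
\theta_i+\frac{5}{2\theta_i}\le3+\frac n4 .
$$

For $n=100$ the attainable values fill the interval with endpoints $14\pm\sqrt{193.5}$, about $[0.09,\,27.9]$. As $n\to\infty$, the endpoints are asymptotic to $10/n$ and $n/4$.

**Example 6.2.** Take $n=3$ with $\eta_1\ne\eta_2$, and let $\gamma_3\to0$. The attainable interval for $\theta_3$ exhausts $(0,\infty)$. The largest attainable value of $\gamma_3\theta_3$, which is twice the power dissipated at node 3, tends to

$$
\frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2}\big(\sqrt{\eta_1}-\sqrt{\eta_2}\big)^2 .
$$

This is the maximum power formula of Curzon and Ahlborn [12]. Here it is approached by an autonomous lossless network.

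## 7 Conclusion

In the linearized model, a non-uniform disturbance-damping ratio gives variances between those of two uniform systems. In the nonlinear model it allows the network to operate as a heat engine. Within the class of Definition 4.1, the frequency variances are restricted only by the first and second laws of thermodynamics. The work produced can also destroy synchronization, even when the linearized angle variances are arbitrarily small. A uniform ratio excludes both effects.

It remains open how much of $\mathcal K$ can be reached on a prescribed graph with bounded parameters, and how large the negative damping is in real networks.
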